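# How long a network must be observed to find the unit whose failure silences it

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that the unit on which an oscillator network depends can be recognized from time series of the intact network. We determine how long such series must be, whatever the method. The setting is a directed network of $N$ identical noisy Stuart–Landau oscillators, started in synchrony, with unknown nonnegative incoming weights of total at most $2N$ per node. A node is lethal if switching it off silences the noise-free network, and every node is assumed to lie at least $\gamma$ from the threshold of lethality, where $0<\gamma\le1/4$. In the worst case, deciding whether a lethal node exists takes a continuous record of length $[(1+\gamma)/2\gamma]^{2N}$, up to a factor polynomial in $N/\gamma$. Yet if exactly one lethal node is known to exist, a record of length $9^{1/\gamma}$ times such a factor locates it, and the base 9 cannot be lowered. The bounds are uniform over noise amplitudes in $(0,1]$. We also give a three-node network in which, for weak noise and long records, the linear estimator of the cumulative information flow ranks the only lethal node last.

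## I. Introduction

The rhythm of a population of coupled oscillators can stop when some of its members become inactive [1]. Which members matter is not decided by their degrees [2], and in a directed network a single node may be enough; see [3] for a review. The direct test is to switch a node off and watch, but a living system may not survive it.

Liang [4] therefore proposed to work with time series of the intact network. He derived the information flow from one unit to all the others, and gave a maximum likelihood estimator for it under a linear model. In a weighted network of six Stuart–Landau oscillators, the node with the largest estimated flow proved to be one whose suppression silences the whole. This raises the question of how much of the removal experiment can be replaced by observation, through this statistic or any other.

Several limits on such inference are known. Angulo et al. [5] studied when the interactions can be reconstructed at all. Costa et al. [6] studied how accurately the distance to instability of an observed Ornstein–Uhlenbeck process can be estimated, with formulas for symmetric interactions and simulations for asymmetric ones. Closest to the present study are the lower bounds, exponential in the dimension, of Tsiamis and Pappas [7] for identifying under-excited linear systems, and of Zeng et al. [8] for learning to stabilize fully excited ones. From [8] we take the idea of comparing two nearly identical chain-like systems that call for different decisions. The underlying sensitivity of a Jordan block is classical [9].

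Here we obtain matching upper and lower bounds for the nonlinear oscillators of [4], taken with a common frequency as in [2]. The bounds separate two tasks. At a fixed distance $\gamma$ from the threshold, deciding whether the network has a lethal node takes a worst-case time exponential in $N$, and we find the exact base. Locating a lethal node that is known to exist and be unique takes a time polynomial in $N$, and we find the exact exponential rate in $1/\gamma$. Observation can thus find the crucial unit long before it can confirm that the unit is crucial.

Section II sets up the problem and finds how close two networks with different answers can be. Section III converts these distances into record lengths; the main result is Theorem III.2. Section IV examines the information flow itself, and Section V gives a summary.

## II. Sensitivity of a lethal unit to the links of the network

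Consider $N\ge3$ oscillators obeying

$$dz_j=\Big[(\alpha_j+i\Omega-|z_j|^2)z_j+\sum_{k\ne j}\Lambda_{jk}(z_k-z_j)\Big]dt+\nu\,dw_j .\tag{1}$$

The real and imaginary parts of the $w_j$ are independent standard Wiener processes. The weight $\Lambda_{jk}\ge0$ of the link $k\to j$ includes the coupling constant, and $\sum_k\Lambda_{jk}\le2N$. As in [4], $\alpha_j=1$ for an active node and $\alpha_j=-3$ for a node switched off. The initial state is $z(0)=\mathbf 1=(1,\dots,1)^T$. Until Section IV we use the rotating frame, in which $\Omega=0$.

We identify a network with its Laplacian $L$, given by $(Lz)_j=\sum_k\Lambda_{jk}(z_j-z_k)$. Inequalities between matrices are entrywise, and $\rho$ is the spectral radius. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $|\cdot|_2$ for the Euclidean or Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line.

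A Z-matrix is a real matrix $M$ with nonpositive off-diagonal entries. Let $\mu(M)$ be the least real part of its eigenvalues. We use three standard facts [10].

* **(M1)** We have $e^{-tM}\ge0$ for $t\ge0$, and $\mu(M)$ is an eigenvalue with a nonnegative eigenvector. It lies between the least and greatest row sums, and it does not decrease when entries are raised or a principal submatrix is taken.
* **(M2)** For $\lambda<\mu(M)$, the resolvent $G(\lambda)=(M-\lambda)^{-1}=\int_0^\infty e^{\lambda t}e^{-tM}dt$ is nonnegative. If $\Delta\ge0$, then $\mu(M-\Delta)>\lambda$ if and only if $\rho(\Delta G(\lambda))<1$.
* **(M3)** If a principal block has $\mu>\lambda$, then its Schur complement $S$ in $M-\lambda$ is a Z-matrix, and $\mu(M)>\lambda$ if and only if $\mu(S)>0$.

Let $E_j$ be the diagonal matrix with a single 1 in position $j$, and put

$$M_j=L+4E_j,\qquad \mu_j=\mu(M_j).$$

With node $j$ off and $\nu=0$, the solution from $\mathbf1$ is real and obeys the cooperative system $\dot z=(1-M_j)z-z^3$. By comparison, $0\le z(t)\le e^te^{-tM_j}\mathbf 1$. Hence the network falls silent if $\mu_j>1$, and we then call node $j$ *lethal*. If instead $\mu_j\le1-\gamma$, take the eigenvector $\varphi\ge0$ of (M1) with $\|\varphi\|=1$. Then $\sqrt\gamma\,\varphi$ is a subsolution, so $\|z(t)\|\ge\sqrt\gamma$ forever.

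Fix $0<\gamma\le1/4$, and call a network *admissible* if $|\mu_j-1|\ge\gamma$ for all $j$. We study two problems.

* **Detection.** Decide whether an admissible network has a lethal node.
* **Location.** Given an admissible network with exactly one lethal node, name that node.

The *resolution* $\delta$ of a problem is the infimum of $\|L-L'\|$ over pairs of its networks with different answers. Throughout,

$$R=\frac{1+\gamma}{2\gamma}.$$

Both resolutions are governed by the following lemma. For a single entry of $G$, part (b) is a form of the theorem of Aldous and Shepp [11] that the Erlang law is the least variable phase-type law. The passage to spectral radii follows Kingman [12].

**Lemma 1.** *Let $M$ be an $N\times N$ Z-matrix with resolvent $G$.*

*(a) If $M\mathbf1\ge0$ and $\mu(M)\ge1$, then $\|G(0)\|\le N$.*

*(b) Let $r(\lambda)$ be an entry of $G(\lambda)$, or $\rho(\Delta G(\lambda))$ for a fixed $\Delta\ge0$. On $\lambda<\mu(M)$, either $r\equiv0$, or $r>0$ and $r^{-1/N}$ is concave.*

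*Proof.* Fix $k$ and let $I$ be the set of the other indices. Block inversion gives

$$\frac1{G_{kk}}=M_{kk}-\lambda-M_{kI}(M_{II}-\lambda)^{-1}M_{Ik},\qquad G_{Ik}=(M_{II}-\lambda)^{-1}(-M_{Ik})\,G_{kk}.\tag{2}$$

(a) Since $(e^{-tM})_{kk}\le\rho(e^{-tM})\le e^{-t}$, we have $G_{kk}(0)\le1$. Also $-M_{Ik}\le M_{II}\mathbf1$, so (2) gives $G_{Ik}(0)\le\mathbf1$.

(b) Let $\mathcal K_n$ consist of the zero function and the positive functions $r$ with $r^{-1/n}$ concave. It contains the nonnegative constants and is closed under nonnegative multiples. It is closed under sums, because $(s^{-n}+t^{-n})^{-1/n}$ is concave and increasing in $(s,t)$. Weighted geometric means are also concave and increasing, so $\mathcal K_n\mathcal K_m\subset\mathcal K_{n+m}$.

By (M2), the entries of $(M_{II}-\lambda)^{-1}$ are convex in $\lambda$. The first formula in (2) therefore gives $G_{kk}\in\mathcal K_1\subset\mathcal K_N$. The second formula and induction on $N$ put the other entries in $\mathcal K_N$.

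It follows that $[\mathbf1^T(\Delta G)^n\mathbf1]^{1/n}\in\mathcal K_N$, and this function tends to $\rho(\Delta G)$ as $n\to\infty$. The zero pattern of $G$ does not depend on $\lambda$, so the limit is everywhere zero or everywhere positive. Concavity passes to the limit. Q.E.D.

Suppose that $\mu(M)\ge1+\gamma$ and $r>0$, and put $h=r^{-1/N}$. Since $1-\gamma=(1-1/R)(1+\gamma)$, concavity gives

$$h(1-\gamma)\ \ge\ \frac{h(0)}R+\Big(1-\frac1R\Big)\lim_{\lambda\uparrow1+\gamma}h(\lambda).\tag{3}$$

Our examples use one building block. Attach to a node $a$ a directed chain of $m$ new nodes with link weights $\kappa$, and add a return link of weight $\varepsilon$ from the end of the chain to $a$. For $\lambda<\kappa$, eliminating the chain by (M3) lowers the original diagonal entry at $a$ by

$$\varepsilon\,\big(g(\lambda)-1\big),\qquad g(\lambda)=\Big(\frac{\kappa}{\kappa-\lambda}\Big)^m.\tag{4}$$

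### A. Detecting a lethal unit

**Theorem II.1.** *The resolution of detection satisfies*

$$R^{-N}/N\ \le\ \delta_{\rm det}\ \le\ 8R^{1-N}.$$

*Proof.* Let $j$ be lethal in $L$ but not in $L'$, and let $\varepsilon=\|L-L'\|$. Let $H$ be the entrywise maximum of $L$ and $L'$. Then $L'=H-\Delta$ with $\Delta\ge0$ and $\|\Delta\|\le\varepsilon$. The Z-matrix $H+4E_j$ has nonnegative row sums and $\mu\ge1+\gamma$. Let $G$ be its resolvent, and put $r=\rho(\Delta G)$.

Lemma 1(a) gives $r(0)\le N\varepsilon$, and (M2) gives $r(1-\gamma)\ge1$. By (3), $h(0)\le R$. Hence $N\varepsilon\ge R^{-N}$.

For the other bound, let $L$ be the chain $1\to2\to\dots\to N$ with weights $1+\gamma$. It is triangular, with $\mu_1=1+\gamma$ and $\mu_k=0$ for $k>1$. Form $L'$ by adding a link $N\to1$ of weight

$$\varepsilon=\frac{3+\gamma}{R^{N-1}-1}\le\frac34 .$$

By (4), the Schur complement of $L'+4E_1-(1-\gamma)$ at node 1 is $3+\gamma-\varepsilon(R^{N-1}-1)=0$. So $\mu_1'\le1-\gamma$. For $k>1$, the principal submatrix at node 1 gives $\mu_k'\le\varepsilon\le1-\gamma$. Thus $L'$ is admissible and has no lethal node, and $\|L-L'\|=2\varepsilon\le8R^{1-N}$. Q.E.D.

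### B. Locating a lethal unit

A weak loop can rescue the network from the loss of a node. To exchange the roles of two nodes, however, a perturbation must rescue it from one loss and not from the other. The next lemma limits this selectivity and is the source of the number 9.

**Lemma 2.** *Let $H$ be a Z-matrix with $(H-\lambda)\mathbf1\le-\ell\,\mathbf1$, where $0<\ell<2$. Suppose that $a\ne b$, and that $H+4E_a$ and $H+4E_b$ both have $\mu>\lambda$. Let $G_a,G_b$ be their resolvents at $\lambda$. Then*

$$G_b\le Q\,G_a\quad\text{or}\quad G_a\le Q\,G_b,\qquad Q=\Big(\frac{4-\ell}{\ell}\Big)^2.$$

*Proof.* Let $J=\{a,b\}$, let $I$ be its complement, and put $W=(H_{II}-\lambda)^{-1}\ge0$. Write

$$S=H_{JJ}-\lambda-H_{JI}WH_{IJ}=\begin{pmatrix}p&-q\\-q'&p'\end{pmatrix}.$$

With $y=(H-\lambda)\mathbf1$, we have $S\mathbf1=y_J-H_{JI}Wy_I\le-\ell\,\mathbf1$. Thus $q\ge p+\ell$ and $q'\ge p'+\ell$. By (M3), both $S+4E_a$ and $S+4E_b$ have $\mu>0$. Hence $p,p'>0$, and

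$$D_a=(p+4)p'-qq'>0,\qquad D_b=p(p'+4)-qq'>0.$$

For $p_*=\min(p,p')$ it follows that

$$4p_*>qq'-pp'\ge2\ell p_*+\ell^2,$$

which is equivalent to $1+4/p_*<Q$. If $D_a\le D_b$, then

$$(S+4E_b)^{-1}=\frac1{D_b}\begin{pmatrix}p'+4&q\\q'&p\end{pmatrix}\le\frac Q{D_a}\begin{pmatrix}p'&q\\q'&p+4\end{pmatrix}=Q\,(S+4E_a)^{-1}.$$

For $c=a,b$, block inversion gives

$$G_c=\begin{pmatrix}0&0\\0&W\end{pmatrix}+\begin{pmatrix}\mathrm{Id}\\-WH_{IJ}\end{pmatrix}(S+4E_c)^{-1}\begin{pmatrix}\mathrm{Id}&-H_{JI}W\end{pmatrix}.$$

All factors are nonnegative and $Q>1$, so $G_b\le QG_a$. The case $D_b\le D_a$ is symmetric. Q.E.D.

**Theorem II.2.** *The resolution of location satisfies $\delta_{\rm loc}\ge3^{-1/\gamma}/(CN)$. If $\gamma$ is below an absolute constant $\gamma_0$ and $N=N_\gamma:=2\lfloor\gamma^{-3/2}/2\rfloor$, then $\delta_{\rm loc}\le3^{-1/\gamma+C/\sqrt\gamma}$.*

*Proof.* Let the only lethal node be $a$ in $L$ and $b\ne a$ in $L'$. Put $\varepsilon=\|L-L'\|$. We may assume $\varepsilon\le\gamma$, since $\gamma\ge3^{-1/\gamma}$.

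The entrywise maximum $H$ satisfies $0\le H\mathbf1\le\varepsilon\mathbf1$, and both $H+4E_a$ and $H+4E_b$ have $\mu\ge1+\gamma$. Apply Lemma 2 with $\lambda=1-\gamma$ and $\ell=1-2\gamma$, so that $Q=9+O(\gamma)$. After exchanging the networks if necessary, $G_b(1-\gamma)\le QG_a(1-\gamma)$.

Write $L=H-\Delta$ and $r=\rho(\Delta G_a)$. Since $a$ is lethal in $L$, (M2) gives $r(\lambda)<1$ for $\lambda<1+\gamma$. Since $b$ is not, $\rho(\Delta G_b(1-\gamma))\ge1$, and so $r(1-\gamma)\ge1/Q$. Now (3) and Bernoulli's inequality give

$$h(0)\le1+R\,(Q^{1/N}-1)\le Q^{R/N}.$$

Therefore $N\varepsilon\ge r(0)\ge Q^{-R}\ge3^{-1/\gamma}/C$.

For the example, join two nodes $a,b$ in both directions with weight $q=3/2+\sqrt\gamma$. Attach to each a chain of $m=N_\gamma/2-1$ nodes with weights $\kappa>1+\gamma$. In the network $L^a$, only the chain of $a$ has a return link, of weight $\varepsilon$. Let $L^b$ be its mirror image. Put

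$$D(\lambda)=(q-\lambda)(q-\lambda+4)-q^2,\qquad\phi(\lambda)=\varepsilon\,(g(\lambda)-1).$$

After the chains are eliminated, $L^a+4E_a-\lambda$ and $L^a+4E_b-\lambda$ become $2\times2$ Z-matrices. Their determinants are $D-\phi\,(q-\lambda)$ and $D-\phi\,(q-\lambda+4)$, respectively. For $\lambda=1\pm\gamma$ their diagonal entries at $b$ are positive, so each has $\mu>0$ exactly when its determinant is positive. Thus $\mu_a>1+\gamma$ and $\mu_b\le1-\gamma$, provided that

$$\phi(1+\gamma)<\phi_+:=\frac{D(1+\gamma)}{q-1-\gamma},\qquad\phi(1-\gamma)=\phi_-:=\frac{D(1-\gamma)}{q+3+\gamma}.\tag{5}$$

Since $D(1\pm\gamma)=2\sqrt\gamma+O(\gamma)$, for small $\gamma$ both $\phi_\pm$ are positive, and $\phi_+/\phi_-=9+O(\sqrt\gamma)$. Choose

$$Q'=(1-\sqrt\gamma)\frac{\phi_+}{\phi_-},\qquad\kappa=1+\gamma+\frac{2\gamma}{Q'^{1/m}-1},\qquad\varepsilon=\frac{\phi_-}{g(1-\gamma)-1}.$$

Then $\kappa\le1+\gamma+\gamma m\le2N$ and $g(1+\gamma)=Q'g(1-\gamma)$. With $x=R\log Q'$,

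$$\log g(1+\gamma)=m\log\big(1+R(Q'^{1/m}-1)\big)\ge x-\frac{x^2}{2m}\ge\frac{\log3}\gamma-\frac C{\sqrt\gamma}.$$

In particular $g(1-\gamma)>\gamma^{-1/2}$ for small $\gamma$. Hence $\phi(1+\gamma)<\phi_-Q'/(1-\sqrt\gamma)=\phi_+$, and (5) holds. The same estimate gives

$$\|L^a-L^b\|=2\varepsilon\le3^{-1/\gamma+C/\sqrt\gamma}.$$

Finally, every chain node has $\mu_k\le\varepsilon\le1-\gamma$, because the principal submatrix on $\{a,b\}$ has row sums $\varepsilon$ and $0$. So both networks are admissible, with unique lethal nodes $a$ and $b$. Q.E.D.

## III. Maximum likelihood estimation and the length of the record

An observer records $z(t)$ for $0\le t\le\tau$, with all nodes active, and knows everything in (1) except the weights. A *rule* is any measurable, possibly randomized, function of the record. The *record length* $\tau^*$ of a problem is the infimum of the $\tau\ge1$ for which some rule answers correctly with probability at least $3/4$ on every network of the problem.

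The links act only through the differences $z_k-z_l$. We first show that a lethal node keeps these differences comparable with the noise, even over exponentially long times.

**Lemma 3.** *There is an absolute constant $c_0\ge2$ with the following property. Let $0<\nu\le1$, $\tau\ge1$, and $B=(N\log(N\tau))^{c_0}$. If the network has a lethal node, then with probability at least $0.99$,*

$$|z_k(t)|<B,\qquad|z_k(t)-z_l(t)|<\nu B\qquad\text{for all }k,l\tag{6}$$

*throughout $[0,\tau]$.*

*Proof.* Put $P=N\log(N\tau)>3$.

*A crude bound.* Let $dy=-y\,dt+\nu\,dw$ with $y(0)=0$. Gaussian tail bounds on unit time intervals give $\sup_{t\le\tau}\|y\|\le C\sqrt{\log(N\tau)}$ with probability at least $0.995$. The process $x=z-y$ is differentiable. Whenever $|x_k|=\|x\|\ge2\|y\|$,

$$\mathrm{Re}(\bar x_k\dot x_k)\le-|x_k|^4/8+(6N+2)|x_k|^2 .$$

On this event, therefore, $\|z\|\le CP$ throughout $[0,\tau]$.

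*Linear contraction.* Write $\mathrm{osc}\,\theta=\max_k\theta_k-\min_k\theta_k$. The stochastic matrix $e^{-tL}$ does not increase $\mathrm{osc}$. It is the mean of $(1-L/2N)^n$ over a Poisson variable $n$ of mean $2Nt$. Differentiating the Poisson weights gives

$$\|Le^{-tL}\|\le\mathbb E\,|n/t-2N|\le\sqrt{2N/t}.$$

Let $j$ be lethal and $v=e^{-tL}\theta$. Then $M_j(v-v_j\mathbf1)=Lv$, so by Lemma 1(a),

$$\mathrm{osc}\,v\le2N\|Lv\|\le N\sqrt{2N/t}\ \mathrm{osc}\,\theta .$$

Thus $e^{-t_*L}$ at least halves $\mathrm{osc}$ for $t_*=8N^3$.

*The nonlinear system.* Write $\log z_k=u_k+i\theta_k$ and $\chi=\max(\|u\|,\mathrm{osc}\,\theta)$, and stop if $\chi$ reaches 1. The logarithm is holomorphic and the noise is isotropic, so there is no Itô correction, and

$$du=[-(L+2)u+O(N\chi^2)]\,dt+dm,\qquad d\theta=[-L\theta+O(N\chi^2)]\,dt+dm' .$$

Here $m_k+im_k'=\int\nu\,dw_k/z_k$. Cover $[0,\tau]$ by consecutive intervals of length $t_*$. By the exponential martingale inequality, with probability at least $0.995$, no component of the stopped $m,m'$ moves by more than $\eta=C\nu\sqrt{t_*\log(N\tau)}$ within any interval.

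On an interval starting at $t_0$, use variation of constants and integrate the martingale term by parts. This gives

$$\chi(t)\le\chi(t_0)+K\Big(\eta+\sup_{[t_0,t]}\chi^2\Big),\qquad K=CNt_*,$$

and at $t=t_0+t_*$ the first term may be halved.

Suppose $64K^2\eta\le1$, and put $\chi_0=4K\eta$, so that $(2\chi_0)^2\le\eta<1$. If $\chi(t_0)\le\chi_0$, then $\chi\le3\chi_0/2$ for as long as $\chi\le2\chi_0$. So $\chi$ never reaches $2\chi_0$ on the interval, and it ends at most $\chi_0$. Since $\chi(0)=0$, induction gives $|z_k-z_l|\le C\chi_0\le\nu P^C$ on $[0,\tau]$.

If instead $64K^2\eta>1$, then $\nu\ge P^{-C}$, and the crude bound gives the same conclusion. Q.E.D.

**Theorem III.1.** *Consider a problem with finitely many possible answers and resolution $0<\delta<\infty$, in which all networks without a lethal node have the same answer. Put $\Pi=N\log(2+1/\delta)$. For every $0<\nu\le1$,*

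$$\Pi^{-C}\delta^{-2}\le\tau^*\le\Pi^{C}\delta^{-2}.$$

*Proof.* For a given $\tau$, let $\sigma$ be the first time at which (6) fails.

*Lower bound.* Take $L,L'$ with different answers and $\|L-L'\|\le2\delta$. One of them, say $L$, has a lethal node. Since $(L-L')\mathbf1=0$, we have $\|(L-L')z\|\le2\delta\nu B$ before time $\sigma$. By Girsanov's theorem, the relative entropy between the laws of the two records stopped at $\sigma\wedge\tau$ is

$$\frac1{2\nu^2}\,\mathbb E_L\int_0^{\sigma\wedge\tau}|(L-L')z|_2^2\,dt\le2N\delta^2B^2\tau .$$

Suppose that a rule succeeds at length $\tau$. Consider the event that $\sigma>\tau$ and the rule gives the answer for $L$. This event depends on the record only through the stopped record. Its probability is at least $0.74$ under $L$ and at most $0.25$ under $L'$. Pinsker's inequality yields $N\delta^2B^2\tau\ge0.24$. If $\tau\le\delta^{-2}$, then $B\le\Pi^C$, and the lower bound follows.

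*Upper bound.* Let $f(z)_k=(1-|z_k|^2)z_k$, and let $\pi$ be the orthogonal projection onto $\mathbf1^\perp$. The observer can form $y=\nu^{-1}\pi\,\mathrm{Re}\,z$ and

$$dX=\nu^{-1}\mathrm{Re}\,[dz-f(z)\,dt]=-Ly\,dt+d\beta,\qquad\beta=\mathrm{Re}\,w .$$

The maximum likelihood estimator for this linear regression is

$$\hat L=-\Big(\int_0^\tau dX\,y^T\Big)V^+,\qquad V=\int_0^\tau yy^T\,dt,\tag{7}$$

where $V^+$ is the pseudoinverse. If $V$ is invertible on $\mathbf1^\perp$, then $\hat L-L=-UV^+$, where $U=\int_0^\tau d\beta\,y^T$.

The following estimates hold for every network. Before time $\sigma$ we have $|y|_2\le\sqrt N B$. Also $dy=b\,dt+\pi\,d\beta$, where

$$|b|_2\le\sqrt N\,(B+3B^3+2NB)\le B^5 .$$

Apply the Itô isometry and Chebyshev's inequality to the stopped integral. Outside an event of probability $0.01$, $\sigma>\tau$ then implies $|U|_2\le10NB\sqrt\tau$. Assume that both hold. For each unit vector $e\perp\mathbf1$, Itô's formula for $(e^Ty)^2$ gives

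$$\tau=(e^Ty(\tau))^2-2e^TUe-2\int_0^\tau(e^Ty)(e^Tb)\,dt\le NB^2+20NB\sqrt\tau+2B^5\sqrt{\tau\,e^TVe}.$$

Note that $B\ge\max(N,9)$. If $\tau\ge B^8$, the first two terms on the right sum to at most $\tau/2$, so $e^TVe\ge\tau/(16B^{10})$. Hence

$$\|\hat L-L\|\le160N^{3/2}B^{11}\tau^{-1/2}\le B^{15}\tau^{-1/2}.$$

Take $\tau=\Pi^C\delta^{-2}$ with $C$ large. Since $\delta\le8N$, and $B$ depends on $\tau$ only through $\log\tau$, we get $\tau\ge B^8$ and $\|\hat L-L\|<\delta/2$.

The rule is as follows. If $\sigma\le\tau$, give the answer of the networks without a lethal node. Otherwise, give the answer of the networks of the problem at distance less than $\delta/2$ from $\hat L$; these all agree. If there is no network of the required kind, answer arbitrarily. By Lemma 3, the error probability is at most $0.02$. Q.E.D.

**Theorem III.2.** *Let $N\ge3$, $0<\gamma\le1/4$ and $0<\nu\le1$. The record length of detection satisfies*

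$$\Big(\frac N\gamma\Big)^{-C}\Big(\frac{1+\gamma}{2\gamma}\Big)^{2N}\le\tau_{\rm det}\le\Big(\frac N\gamma\Big)^{C}\Big(\frac{1+\gamma}{2\gamma}\Big)^{2N}.\tag{8}$$

*The record length of location satisfies*

$$\tau_{\rm loc}\le\Big(\frac N\gamma\Big)^{C}9^{1/\gamma},\qquad\text{and}\qquad\tau_{\rm loc}\ge9^{1/\gamma-C/\sqrt\gamma}\ \ \text{if }N\ge\gamma^{-3/2}.\tag{9}$$

*Proof.* By Theorems II.1 and II.2, $\Pi\le(N/\gamma)^C$ for both problems. Theorem III.1 then gives (8) and the upper bound in (9). It also gives the lower bound in (9) for $\gamma<\gamma_0$ and $N=N_\gamma$.

To pass to larger $N$, add nodes that receive one link of weight 2 from node 1 and send none. Each old $\mu_j$ becomes $\min(\mu_j,2)$, and the new ones are zero. An observer of the smaller network can simulate the new nodes, so $\tau_{\rm loc}$ is nondecreasing in $N$. For $\gamma\ge\gamma_0$, the lower bound follows from $\tau_{\rm loc}\ge1$ once $C$ is large. Q.E.D.

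By comparison, the removal experiment is fast. Let $j$ be lethal, let $G$ be the resolvent of $M_j$, and put $\lambda=1+\gamma/2$. Lemma 1 gives $\|G(\lambda)\|\le N(4R)^N$. Since $e^{-tM_j}\mathbf1$ is nonincreasing in $t$, we have $e^{\lambda(t-1)}e^{-tM_j}\mathbf1\le G(\lambda)\mathbf1$ for $t\ge1$. With $j$ switched off, the noise-free amplitude therefore falls below $\sqrt\gamma$ within time $CN\gamma^{-1}\log(1/\gamma)$. For a node that is not lethal, it never does.

The cost in (8) comes from weak links. Suppose that every nonzero weight is known to be at least $\Lambda_0\in(0,1]$. If $\|L-L'\|\le\varepsilon\Lambda_0$ with $\varepsilon<1$, then

$$0\le2N+5-M_j'\le(1+\varepsilon)(2N+5-M_j).$$

Comparing spectral radii gives $\mu_j'\ge\mu_j-(2N+5)\varepsilon$. Hence $\delta\ge2\gamma\Lambda_0/(2N+5)$, and by Theorem III.1 detection takes a time polynomial in $N/(\gamma\Lambda_0)$.

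## IV. Application to the cumulative information flow

The lower bounds above cover every rule based on the estimated information flow. One might still hope that choosing the node with the largest estimated flow solves the location problem. We show that it does not, even with an unlimited record.

Return to the laboratory frame, with $\Omega\ne0$. Let $\mathbf C$ be the sample covariance matrix of the $2N$ real series, and let $\hat{\mathbf A}$ be their least-squares linear drift matrix, in the limit of vanishing time step. Treat the two components of node $j$ as a block (cf. [13]), and let $I$ index the other components. The estimator of [4] is

$$\hat T_j=\mathrm{Tr}\big[\mathbf C_{II}^{-1}(\hat{\mathbf A}\mathbf C)_{II}^T\big]-\mathrm{Tr}\,\hat{\mathbf A}_{II}=\mathrm{Tr}\big[\hat{\mathbf A}_{Ij}\,\mathbf C_{jI}\mathbf C_{II}^{-1}\big].\tag{10}$$

Here $\mathbf C_{jI}\mathbf C_{II}^{-1}$ holds the coefficients of the regression of node $j$ on the others.

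**Theorem IV.1.** *Let $N=3$, $\Lambda_{21}=\Lambda_{31}=2$, $\Lambda_{23}=\Lambda_{32}=4$, and $\Lambda_{12}=\Lambda_{13}=0$. Node 1 is the only lethal node, but in probability*

$$\lim_{\tau\to\infty}\lim_{\nu\to0}\,(\hat T_1,\hat T_2,\hat T_3)=\Big(\frac{112}{27},\frac{164624}{21681},\frac{164624}{21681}\Big)\approx(4.15,\ 7.59,\ 7.59).$$

*Proof.* Block triangularity gives $\mu_1=2$ and $\mu_2=\mu_3=0$.

Write $z=e^{i\Omega t}(\mathbf1+\nu\xi)$. As $\nu\to0$ at fixed $\tau$, $\xi=u+iv$ converges to the solution of $d\xi=(-L\xi-2u)\,dt+dw$, and the stochastic integrals in the regression converge with it. Put

$$p=\tfrac12(\xi_2+\xi_3)-\xi_1,\qquad q=\tfrac12(\xi_2-\xi_3).$$

A linear change of regressors does not alter a least-squares fit. We may therefore regress $(dz-i\Omega z\,dt)/\nu$ on $z_1$, $e^{i\Omega t}p$ and $e^{i\Omega t}q$, whose limiting sample covariance is almost surely nonsingular. The subtracted rotation affects only the diagonal blocks of $\hat{\mathbf A}$, which do not enter the last form of (10). The coefficients of $z_1$ contribute only $O(\nu)$ to $\hat{\mathbf A}$.

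The limiting process $(p,q,u)$ is a stable, centered Ornstein–Uhlenbeck process. As $\tau\to\infty$, time averages carrying a factor $e^{i\Omega t}$ or $e^{2i\Omega t}$ vanish. The real regression thus becomes the stationary complex regression of $-L\xi-2u$ on $p$ and $q$.

The imaginary and real parts of $p$ relax at rates 2 and 4, with noise intensity $3/2$. Those of $q$ relax at rates 10 and 12, with intensity $1/2$. The variable $u_1$ relaxes at rate 2, and its noise has covariance $-1$ with that of $\mathrm{Re}\,p$. Hence

$$\mathbb E|p|^2=\tfrac38+\tfrac3{16}=\tfrac9{16},\qquad\mathbb E|q|^2=\tfrac1{40}+\tfrac1{48}=\tfrac{11}{240},\qquad\mathbb E\,u_1\bar p=-\tfrac16 ,$$

and $q$ is independent of $(p,u_1)$. The fitted drifts are

$$\dot\xi_1=\tfrac{16}{27}\,p,\qquad\dot\xi_2=-\tfrac{56}{27}\,p-\tfrac{120}{11}\,q,\qquad\dot\xi_3=-\tfrac{56}{27}\,p+\tfrac{120}{11}\,q .$$

So the off-diagonal blocks of $\hat{\mathbf A}$ tend to multiples $a_{kj}$ of the $2\times2$ identity, with

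$$a_{21}=a_{31}=\tfrac{56}{27},\qquad a_{12}=\tfrac8{27},\qquad a_{32}=\tfrac{60}{11}-\tfrac{28}{27}=\tfrac{1312}{297}.$$

The same reduction applies to the regression of one node on the others. For $z_1$ on $(z_2,z_3)$, the coefficients tend to $(1/2,1/2)$. For $z_2$ on $(z_1,z_3)$, we regress $\xi_2-\xi_3=2q$ on $\xi_1-\xi_3=q-p$, which gives $(11/73,\,62/73)$. By (10),

$$\hat T_1\to2\cdot\tfrac{56}{27},\qquad\hat T_2,\hat T_3\to2\Big(\tfrac8{27}\cdot\tfrac{11}{73}+\tfrac{1312}{297}\cdot\tfrac{62}{73}\Big).$$

Q.E.D.

Nodes 2 and 3 score highly because they drive each other, although neither can oscillate without node 1. The network is admissible with $\gamma=1/4$, so the rule of Section III finds node 1 from a record whose length is bounded independently of $\nu\le1$.

## V. Summary

We have determined how far passive observation can replace node removal in the directed Stuart–Landau networks (1), when every node is at least $\gamma$ from the threshold of lethality. The worst-case record lengths obey

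$$\log\tau_{\rm det}=2N\log\frac{1+\gamma}{2\gamma}+O\Big(\log\frac N\gamma\Big),$$

$$\log\tau_{\rm loc}=\frac{\log9}{\gamma}+O\big(\gamma^{-1/2}+\log N\big)\qquad(N\ge\gamma^{-3/2}),$$

uniformly in $0<\nu\le1$. Both are attained by rules built on the estimator (7). Ranking by the linear estimator of the cumulative information flow can fail with three nodes.

The lower bounds also hold for sampled series, and for any larger model class containing (1), such as one with unequal frequencies. The upper bounds assume a continuous record and known, identical local dynamics, and they concern the amount of data rather than the computation. Finally, lethality here is a property of the noise-free network. Long chains amplify noise too, so a criterion based on the amplitude left at a fixed noise level would pose a different problem.
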